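\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Centripetal Acceleration beyond Bilinear Games,\\ and Its Optimal Rates on Bilinear Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Dai, Zhang and Cheng proved that gradient descent with simultaneous or alternating centripetal acceleration (Grad-SCA, Grad-ACA) converges linearly on bilinear games. We show that Grad-ACA converges on every $L$-smooth convex-concave game that has a saddle point. The gradient norm at its last iterate is $O(1/\sqrt t)$, which is tight, and the convergence is linear under an error bound. For a common step size $\alpha$ and acceleration coefficient $\beta>0$, the condition $L^2(\alpha+2\beta)^2+L\alpha^2/\beta<2$ is sufficient, and $L^2(\alpha+2\beta)^2<2$ is necessary. For bilinear games with condition number $\kappa$, we also determine the exact optimal rates of both methods over all four parameters. The rate of Grad-ACA is $\kappa^2/(\kappa^2+2)$ when $\kappa^2\ge2$. For large $\kappa$, the two optimal rates need one third (Grad-SCA) and one half (Grad-ACA) of the iterations required by the tunings of Zhang and Yu.
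\end{abstract}

\section{Introduction}
Training a generative adversarial network \cite{gan} means looking for a saddle point of a function $V(\theta,\phi)$. Plain gradient steps tend to rotate around such a point. Peng, Dai, Zhang and Cheng \cite{peng} damp the rotation by adding a multiple $\beta$ of the difference of two successive gradients to a gradient step of size $\alpha$. Their main results give linear convergence on bilinear games: for the simultaneous scheme when $\beta$ is close to $\alpha$, and for the alternating scheme when one player takes $\beta=0$ and the other takes $\beta=\alpha$. Zhang and Yu \cite{zy} later found the exact bilinear convergence regions, and the best rates within two subfamilies of parameters.

This leaves two questions. The scheme that performs well in the experiments of \cite{peng} is alternating, takes $\beta\gg\alpha$ for both players, and runs on a nonlinear game. Does Grad-ACA with such parameters converge beyond the bilinear case? And how fast can the two methods be on bilinear games when all their parameters are free?

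We answer these questions in three steps.
\begin{enumerate}
\item Under an explicit condition on its four parameters, Grad-ACA converges on all smooth convex-concave games with a saddle point. The last iterate has rate $O(1/\sqrt t)$, and a linear rate under an error bound that bilinear games satisfy (Theorem \ref{main}). The condition allows both $\beta\gg\alpha$ and $\beta\ll\alpha$.
\item The orders of both rates are optimal, and so is the range of $\beta$. With common parameters and small step sizes, Grad-ACA converges on the whole class exactly when $0<\beta L<1/\sqrt2$ (Section \ref{sec-sharp}).
\item For every bilinear game with $\kappa>1$, we compute the best rates of Grad-SCA and Grad-ACA over all real parameters (Theorems \ref{opt-sca} and \ref{opt-aca}). For large $\kappa$ they improve the rates $1-\frac1{6\kappa^2}$ and $1-\frac1{\kappa^2}$ of \cite{zy} to $1-\frac1{2\kappa^2}$ and $1-\frac2{\kappa^2}$.
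\end{enumerate}

\textbf{Outline.} Section 2 recalls the methods and the earlier work. Section 3 treats convex-concave games, and Section 4 treats bilinear games. Section 5 states what remains open. The proofs are in the appendices.

\section{Centripetal Acceleration Methods}
Consider $\min_\theta\max_\phi V(\theta,\phi)$ over Euclidean spaces, and write $w=(\theta,\phi)$. Both methods of \cite{peng} have the form
\begin{equation}\label{iter}
\begin{aligned}
\theta_{t+1}&=\theta_t-\alpha_1g_t-\beta_1(g_t-g_{t-1}),\\
\phi_{t+1}&=\phi_t-\alpha_2h_t-\beta_2(h_t-h_{t-1}),
\end{aligned}\qquad t\ge0,
\end{equation}
where $g_t=\nabla_\theta V(\theta_t,\phi_t)$ and
\[
h_t=-\nabla_\phi V(\theta_t,\phi_t)\quad\text{(Grad-SCA)},\qquad
h_t=-\nabla_\phi V(\theta_{t+1},\phi_t)\quad\text{(Grad-ACA)}.
\]
We put $f_t=(g_t,h_t)$. The initial memory $f_{-1}$ is arbitrary. For example, it may be zero, or it may be computed from an extra point $w_{-1}$. For any sequence we write $\Delta x_t=x_{t+1}-x_t$.

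In Grad-ACA the two blocks of $f_t$ are evaluated at different points. Thus $f_t$ need not be a value of the monotone field $(\nabla_\theta V,-\nabla_\phi V)$ at any iterate, and the theory of monotone operators does not apply directly.

\medskip
\textbf{Related works.} For bilinear games, the closest work is \cite{zy}. It optimizes Grad-SCA in the case $\alpha_1=\alpha_2=\beta_1=\beta_2$, which is the optimistic method (OMD) of \cite{popov,dask}, and obtains a rate of about $1-1/(6\kappa^2)$. It optimizes Grad-ACA when one $\beta_i$ vanishes, and obtains $\sqrt{(\kappa^2-1)/(\kappa^2+1)}$. For other parameters it proposes a numerical search. Lee, Cho and Yun \cite{lcy} obtain the same restricted optimum for Alex-GDA. That method agrees with Grad-ACA on bilinear games, but it extrapolates points rather than gradients, and their nonlinear analysis assumes strong convexity and strong concavity. Rates $1-\Theta(1/\kappa)$ are available for other algorithms, which use momentum or varying step sizes \cite{azizian,sa}. Our optimality statements concern the iteration \eqref{iter}.

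Beyond bilinear games, much is known about the simultaneous scheme. Last-iterate rates for OMD are proved in \cite{gpd,gtg,coz}, and unequal $\alpha$ and $\beta$ are treated in \cite{bohm}. For the alternating scheme, the closest work is by Hamedani and Aybat \cite{ha}. Without constraints, their constant-step primal-dual method is Grad-ACA with $\beta=\alpha$ for one player and $\beta=0$ for the other. They prove convergence of the iterates and an $O(1/t)$ gap for the averages. In that special case, the new parts of Theorem \ref{main} are (b) and (c). Negative momentum, which uses differences of iterates instead of gradients, is studied in \cite{gidel,swa}.

Our proofs borrow several ideas. The shifted iterate $\theta_t+\beta_1g_{t-1}$ is standard for optimistic methods. The continuation argument in Lemma \ref{energy} is modeled on the homotopy argument for integral quadratic constraints \cite{mr}. Deducing a last-iterate rate from summability and a bound on the growth of the gradient follows \cite{gpd,gtg,coz}, and the last two papers also use gradients at points that the algorithm never queries. Testing a rate by rescaling the characteristic polynomial follows \cite{zy}.

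\section{Convergence for Convex-Concave Games}
Let $\mathcal F_L$ be the class of functions $V$ that are convex in $\theta$, concave in $\phi$, have an $L$-Lipschitz gradient, and have a nonempty set $W^*$ of saddle points. We measure the initial error by
\[
D^2=\dist(w_0,W^*)^2+\|f_{-1}\|^2/L^2 .
\]

\subsection{Convergence of Grad-ACA}
Put $\gamma_i=\alpha_i+2\beta_i$. We call the parameters \emph{admissible} if $0<\alpha_i<1/L$ and there are $c>0$ and $p_1,p_2\ge0$ with $p_1+p_2=1$ such that, for $N=L/2+2cL^2$ and $i=1,2$,
\begin{equation}\label{adm}
a_i:=\beta_i+(p_i-\tfrac12)\alpha_i-N\alpha_i^2>0,\qquad
b_i:=4c+(p_i-\tfrac12)\gamma_i-N\gamma_i^2>0 .
\end{equation}

\begin{theorem}\label{main}
Let the parameters be admissible. There is a constant $C$, depending only on $\alpha_1L$, $\alpha_2L$, $\beta_1L$ and $\beta_2L$, such that Grad-ACA has the following properties for every $V\in\mathcal F_L$ and every initialization.
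\begin{enumerate}
\item[(a)] The iterates converge to a saddle point $w_\infty$.
\item[(b)] For all $t\ge0$,
\[
\|\nabla V(w_t)\|\le\frac{CLD}{\sqrt{t+1}} .
\]
\item[(c)] Suppose that $\|\nabla V(w)\|\ge\mu\dist(w,W^*)$ at every iterate, where $0<\mu\le L$. Then for all $t\ge0$,
\[
\|w_t-w_\infty\|^2\le C\exp\Big(-\frac{\mu^2t}{CL^2}\Big)D^2 .
\]
\end{enumerate}
\end{theorem}

A bilinear game with a saddle point satisfies the error bound in (c), with $L$ and $\mu$ the largest and the smallest nonzero singular value of its matrix. Part (c) therefore carries the linear convergence of Grad-ACA in \cite{peng} over to nonlinear games. It needs no strong convexity, and $C$ does not depend on the dimension. The next proposition gives simple admissible choices.

\begin{proposition}\label{choices}
The parameters are admissible in each of the following cases.
\begin{enumerate}
\item[(i)] $\alpha_1=\alpha_2=\alpha>0$, $\beta_1=\beta_2=\beta>0$, and
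\begin{equation}\label{simple}
L^2(\alpha+2\beta)^2+\frac{L\alpha^2}{\beta}<2 .
\end{equation}
\item[(ii)] $\beta_1=0$ and $\alpha_1=\alpha_2=\beta_2=\alpha$, as in \cite{peng}, with $0<\alpha L<1/3$.
\item[(iii)] $\beta_i=k_i\alpha_i$ for fixed $k_1,k_2\ge0$ that are not both zero, and $\alpha_1,\alpha_2>0$ are sufficiently small.
\end{enumerate}
\end{proposition}

\subsection{Sharpness of the Conditions and Rates}\label{sec-sharp}
\begin{proposition}\label{sharp}
\begin{enumerate}
\item[(a)] Let $\alpha_1=\alpha_2=\alpha>0$ and $\beta_1=\beta_2=\beta\ge0$. If $\beta=0$ or $L^2(\alpha+2\beta)^2\ge2$, then Grad-ACA has a nonconvergent orbit on a quadratic game in $\mathcal F_L$.
\item[(b)] For any fixed parameters there is $c_0>0$ with the following property. For every sufficiently large $t$, some bilinear game in $\mathcal F_L$ and some initialization of Grad-ACA give $\|\nabla V(w_t)\|\ge c_0LD/\sqrt t>0$.
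\end{enumerate}
\end{proposition}

The order $\mu^2/L^2$ in Theorem \ref{main}(c) is also optimal, by Theorem \ref{opt-aca} below. Comparing \eqref{simple} with Proposition \ref{sharp}(a) gives the exact range of the acceleration coefficient.

\begin{corollary}\label{range}
Fix $\beta_1=\beta_2=\beta\ge0$. If $0<\beta L<1/\sqrt2$, then every sufficiently small common step size makes Grad-ACA converge on all of $\mathcal F_L$ from every initialization. Otherwise no positive common step size does.
\end{corollary}

On bilinear games the convergence region of Grad-ACA contains that of Grad-SCA \cite{zy}. This advantage does not persist on $\mathcal F_L$. By \cite[Theorem 3.2]{bohm}, Grad-SCA started with $w_{-1}=w_0$ satisfies $\min_{s\le t}\|\nabla V(w_s)\|^2=O(1/t)$ whenever $0<\alpha\le\beta$ and $\beta L<(2\beta-\alpha)/(2\beta+\alpha)$. For small $\alpha$ this covers every $\beta L\in[1/\sqrt2,1)$, where Grad-ACA can cycle.

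\section{Optimal Linear Rates for Bilinear Games}
After a translation, a bilinear game with a saddle point is $V=\theta^TA\phi$ up to a constant. Let $L$ and $\mu$ be the largest and the smallest nonzero singular value of $A$. Assume $\kappa=L/\mu>1$ and put $\chi=\kappa^{-2}$.

The singular value decomposition splits \eqref{iter} into constant components and scalar games $\sigma\theta\phi$. Let
\[
\ell_i(\lambda)=(\alpha_i+\beta_i)\lambda-\beta_i,\qquad Q=\ell_1\ell_2 .
\]
Substituting $w_t=\lambda^t(\theta,\phi)$ gives $\lambda(\lambda-1)\theta=-\sigma\ell_1(\lambda)\phi$. The second equation is $\lambda(\lambda-1)\phi=\sigma\ell_2(\lambda)\theta$ for Grad-SCA and $(\lambda-1)\phi=\sigma\ell_2(\lambda)\theta$ for Grad-ACA. As in \cite{peng,zy}, the characteristic polynomials are therefore
\begin{equation}\label{char}
\lambda^2(\lambda-1)^2+\sigma^2Q(\lambda)\quad\text{(Grad-SCA)},\qquad
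\lambda(\lambda-1)^2+\sigma^2Q(\lambda)\quad\text{(Grad-ACA)}.
\end{equation}
The \emph{rate} is the largest modulus of a root, taken over all nonzero singular values $\sigma$. When it is less than one, it equals the largest value of $\limsup_t\|w_t-w_\infty\|^{1/t}$ over all initializations.

\subsection{Optimal Rate of Grad-SCA}
\begin{theorem}\label{opt-sca}
The minimum of the rate of Grad-SCA over $(\alpha_1,\alpha_2,\beta_1,\beta_2)\in\mathbb R^4$ is
\[
r_S=\frac1{1+\max_{0\le x\le1}\psi(x)},\qquad\text{where}\quad
\psi(x)=\frac{\sqrt{(1+\chi)(1+\chi x^2)}-(1+\chi x^2)}{1-\chi x}.
\]
It is attained with $\alpha_1=\alpha_2>0$.
\end{theorem}

We have $\psi(0)=\sqrt{1+\chi}-1$, and $\psi(x)\le\chi/(2-2\chi)$ by the arithmetic-geometric mean inequality. Hence
\[
r_S\le\frac{\kappa}{\sqrt{\kappa^2+1}},\qquad r_S=1-\frac1{2\kappa^2}+O(\kappa^{-4}).
\]

\subsection{Optimal Rate of Grad-ACA}
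\begin{theorem}\label{opt-aca}
The minimum of the rate of Grad-ACA over $(\alpha_1,\alpha_2,\beta_1,\beta_2)\in\mathbb R^4$ is
\[
r_A=\sqrt{\frac{\kappa^2-1}{2\kappa^2}}\quad\text{if }\kappa^2\le2,\qquad\qquad
r_A=\frac{\kappa^2}{\kappa^2+2}\quad\text{if }\kappa^2\ge2 .
\]
It is attained with $\alpha_1=\alpha_2>0$. For $\kappa^2\ge2$, write $r=r_A$ and let $\lambda_1<0<\lambda_2$ be the roots of $(2+r)\lambda^2-(1+r^2)\lambda-r^3$. Then an optimal choice is
\[
\alpha_1=\alpha_2=\alpha=\frac{(1+r)\sqrt{1-r}}{L},\qquad \beta_i=\frac{\alpha\lambda_i}{1-\lambda_i}.
\]
\end{theorem}

In this choice one acceleration coefficient is negative: as $\kappa\to\infty$, we have $\beta_1/\alpha\to-1/4$ and $\beta_2/\alpha\to\infty$. The two theorems also show that $\log r_A/\log r_S\to4$. After optimal tuning, alternation thus saves a factor of exactly four in the limit.

\subsection{Numerical Comparison}
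Table \ref{tab} evaluates the two theorems and the formulas of \cite{zy}. The rate $r_A$ is strictly below $\sqrt{(\kappa^2-1)/(\kappa^2+1)}$ for every $\kappa>1$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
 & $\kappa^2=2$ & $\kappa^2=8$ & $\kappa^2=100$ & $\kappa\to\infty$\\
\hline
OMD \cite{zy} & 0.906 & 0.979 & 0.998 & $1-1/(6\kappa^2)$\\
Grad-SCA, Theorem \ref{opt-sca} & 0.804 & 0.943 & 0.995 & $1-1/(2\kappa^2)$\\
Grad-ACA with one $\beta_i=0$ \cite{zy,lcy} & 0.577 & 0.882 & 0.990 & $1-1/\kappa^2$\\
Grad-ACA, Theorem \ref{opt-aca} & 0.500 & 0.800 & 0.980 & $1-2/\kappa^2$\\
\hline
\end{tabular}
\caption{Optimal linear rates on bilinear games.}\label{tab}
\end{table}

\section{Conclusion}
Grad-ACA converges on smooth convex-concave games, with rates of the best order that the method allows. On bilinear games, the optimal rates of both centripetal methods are now known exactly.

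Some gaps remain. Condition \eqref{simple} differs from the necessary condition by the term $L\alpha^2/\beta$, and we do not know the exact region at a fixed positive step size. For $\alpha=\beta$, the threshold for $\alpha L$ lies between $(\sqrt{73}-1)/18\approx0.419$ and $\sqrt2/3\approx0.471$. We have not optimized the constant in Theorem \ref{main}, and we do not treat stochastic gradients or nonconvex games.

\appendix
\section{Proofs in Section 3}
Replacing $(V,\alpha_i,\beta_i,c)$ by $(V/L,\alpha_iL,\beta_iL,cL)$, we may assume $L=1$. Then $N=\frac12+2c$. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on the parameters. We use the standard bounds \cite[Theorem 2.1.5]{nest}
\begin{equation}\label{smooth}
\tfrac12\|\nabla F(y)-\nabla F(x)\|^2\le F(y)-F(x)-\ip{\nabla F(x)}{y-x}\le\tfrac12\|y-x\|^2
\end{equation}
for a convex function $F$ with $1$-Lipschitz gradient. Along Grad-ACA we also have
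\begin{equation}\label{grad}
\|\nabla V(w_t)\|\le\|f_t\|+\|\Delta\theta_t\|\le C(\|f_t\|+\|f_{t-1}\|).
\end{equation}

\subsection{Proof of Theorem \ref{main}(a) and (c)}
\begin{lemma}\label{energy}
Let $\eta=\frac12\min\{a_1,a_2,b_1,b_2\}$. For every $w^*\in W^*$ there are numbers $E_t=E_t(w^*)$, $t\ge0$, such that
\begin{gather}
E_{t+1}\le E_t-\eta(\|f_t\|^2+\|f_{t-1}\|^2),\label{decrease}\\
C^{-1}E_t\le\|w_t-w^*\|^2+\|f_{t-1}\|^2\le CE_t.\label{equiv}
\end{gather}
\end{lemma}

\noindent\textbf{Proof} Translate $w^*$ to the origin.

\emph{Step 1: decrease.} Smoothness and convexity in $\theta$, and concavity in $\phi$, give
\begin{align*}
V(\theta_{t+1},\phi_t)&\le V(0,\phi_t)+\ip{g_t}{\theta_{t+1}}+\tfrac12\|\Delta\theta_t\|^2,\\
V(\theta_{t+1},0)&\le V(\theta_{t+1},\phi_t)+\ip{h_t}{\phi_t}.
\end{align*}
Since $V(0,\phi_t)\le V(\theta_{t+1},0)$, the first inequality below follows. The second follows in the same way with the players exchanged. The last two express Lipschitz continuity.
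\begin{align*}
0&\le\ip{g_t}{\theta_{t+1}}+\ip{h_t}{\phi_t}+\tfrac12\|\Delta w_t\|^2,\\
0&\le\ip{h_t}{\phi_{t+1}}+\ip{g_{t+1}}{\theta_{t+1}}+\tfrac12\|\Delta w_t\|^2,\\
0&\le\|\Delta\theta_t\|^2+\|\Delta\phi_t\|^2-\|\Delta g_t\|^2,\\
0&\le\|\Delta\theta_{t+1}\|^2+\|\Delta\phi_t\|^2-\|\Delta h_t\|^2 .
\end{align*}
Let $G_t\ge0$ be the sum of the right sides with weights $p_1,p_2,c,c$.

Write $X_t\equiv Y_t$ if \eqref{iter} alone implies $X_t-Y_t=R_t-R_{t+1}$, where $R_t=R(w_t,f_{t-1},f_t)$ and $R$ is a quadratic form with $R(w,0,0)=0$. Each such $R$ below is a combination of inner products of blocks, with coefficients that depend only on the parameters. Since $\Delta w_t$ is linear in $(f_{t-1},f_t)$, we may shift indices and obtain $G_t\equiv G_t^1+G_t^2$, where
\[
G^1_t=\ip{g_t}{\theta_t}+p_1\ip{g_t}{\Delta\theta_t}+N\|\Delta\theta_t\|^2-c\|g_t-g_{t-1}\|^2
\]
and $G_t^2$ is the same expression in $h,\phi,p_2$.

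Put $m=(g_t+g_{t-1})/2$ and $n=(g_t-g_{t-1})/2$. Then
\[
g_t=m+n,\qquad \Delta\theta_t=-\alpha_1m-\gamma_1n,\qquad 4\ip mn=\|g_t\|^2-\|g_{t-1}\|^2\equiv0 .
\]
The sequence $u_t=\theta_t+\beta_1g_{t-1}$ satisfies $u_{t+1}=u_t-\alpha_1g_t$. Hence
\begin{align*}
\ip{g_t}{\theta_t}&=\frac{\|u_t\|^2-\|u_{t+1}\|^2}{2\alpha_1}+\frac{\alpha_1}2\|g_t\|^2-\beta_1\ip{g_t}{g_{t-1}}\\
&\equiv\frac{\|\theta_t\|^2-\|\theta_{t+1}\|^2}{2\alpha_1}+\Big(\frac{\alpha_1}2-\beta_1\Big)\|m\|^2+\frac{\gamma_1}2\|n\|^2 .
\end{align*}
Moreover, $\ip{g_t}{\Delta\theta_t}\equiv-\alpha_1\|m\|^2-\gamma_1\|n\|^2$ and $\|\Delta\theta_t\|^2\equiv\alpha_1^2\|m\|^2+\gamma_1^2\|n\|^2$. By \eqref{adm},
\[
G_t^1\equiv\frac{\|\theta_t\|^2-\|\theta_{t+1}\|^2}{2\alpha_1}-a_1\|m\|^2-b_1\|n\|^2,
\]
and likewise for $G_t^2$. Since $\|m\|^2+\|n\|^2=\frac12(\|g_t\|^2+\|g_{t-1}\|^2)$, we obtain \eqref{decrease} for
\begin{equation}\label{Edef}
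E_t=\frac{\|\theta_t\|^2}{2\alpha_1}+\frac{\|\phi_t\|^2}{2\alpha_2}+R(w_t,f_{t-1},f_t),
\end{equation}
where $R$ is a form as above. In particular, $R$ does not depend on $V$.

\emph{Step 2: positivity.} Step 1 applies to $\tau V$ for every $\tau\in[0,1]$, with the same $R$. For an arbitrary state $s=(w_0,f_{-1})$, let $f^\tau(s)$ and $E^\tau(s)$ be the values of $f_0$ and $E_0$ in the game $\tau V$. Since $\nabla V$ is $1$-Lipschitz and vanishes at the origin, estimating $g_0$, $\theta_1$ and $h_0$ in turn gives
\[
\|f^\tau(s)\|\le C\|s\|,\qquad\|f^\tau(s)-f^{\tau'}(s)\|\le C|\tau-\tau'|\,\|s\|.
\]
Thus $E^\tau(s)\le C\|s\|^2$, and there is a constant $C_1$ with
\begin{equation}\label{cont}
|E^\tau(s)-E^{\tau'}(s)|\le C_1|\tau-\tau'|\,\|s\|^2 .
\end{equation}

Suppose that $E^\tau\ge0$ on all states. Applying this to the next state in \eqref{decrease} gives the first inequality below. Young's inequality in \eqref{Edef}, with $\alpha_i<1$, gives the second:
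\[
E^\tau(s)\ge\eta(\|f_0\|^2+\|f_{-1}\|^2),\qquad
E^\tau(s)\ge\tfrac14\|w_0\|^2-C(\|f_0\|^2+\|f_{-1}\|^2).
\]
A convex combination yields $E^\tau(s)\ge c_1\|s\|^2$, where $c_1>0$ depends only on the parameters. By \eqref{cont}, we then have $E^{\tau'}\ge0$ whenever $|\tau'-\tau|\le c_1/C_1$.

For $\tau=0$ we have $f_0=f_1=0$, so \eqref{decrease} and \eqref{Edef} give $E_0\ge E_1\ge0$. Finitely many steps now lead from $\tau=0$ to $\tau=1$. Therefore $E^1(s)\ge c_1\|s\|^2$ for all $s$. Since $E_t=E^1(w_t,f_{t-1})$, this proves \eqref{equiv}. \qed

\medskip
By the lemma, the iterates are bounded and
\begin{equation}\label{sum}
\sum_{t\ge0}(\|f_t\|^2+\|f_{t-1}\|^2)\le CD^2 .
\end{equation}
By \eqref{grad}, a cluster point $w_\infty$ has zero gradient, so it lies in $W^*$. The nonincreasing sequence $E_t(w_\infty)$ tends to zero along a subsequence. Hence it tends to zero, and (a) follows.

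For (c), put $\mathcal E_t=\inf_{w^*\in W^*}E_t(w^*)$. The error bound, \eqref{equiv} and \eqref{grad} give
\[
\mathcal E_t\le C\mu^{-2}(\|f_t\|^2+\|f_{t-1}\|^2).
\]
Taking the infimum in \eqref{decrease}, we get $\mathcal E_{t+1}\le(1-\mu^2/C)\mathcal E_t$. For each $w^*$, both $\|w_t-w^*\|^2$ and $\|w_\infty-w^*\|^2$ are at most $CE_t(w^*)$. Thus $\|w_t-w_\infty\|^2\le4C\mathcal E_t$. Since $\mathcal E_0\le CD^2$, this proves (c). \qed

\subsection{Proof of Theorem \ref{main}(b)}
We first prove an inequality that holds for all sequences. We then apply it to a perturbation of the trajectory.

Let $w=(w_t)_{t\in\mathbb Z}$ be any sequence with $\Delta w\in\ell^2$. Define $f=\mathcal G(w)$ by
\[
f_t=(g_t,h_t)=\big(\nabla_\theta V(\theta_t,\phi_t),\,-\nabla_\phi V(\theta_{t+1},\phi_t)\big).
\]
Norms and inner products of sequences are those of $\ell^2(\mathbb Z)$. Lipschitz continuity of each block gives
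\begin{equation}\label{lip}
\|\mathcal G(w+\delta)-\mathcal G(w)\|\le\sqrt2\,\|\delta\|\qquad(\delta\in\ell^2).
\end{equation}
Taking $\delta=\Delta w$ shows that $\Delta f\in\ell^2$. Let $T_1$ advance the $\theta$-block of a sequence by one index and leave the $\phi$-block unchanged. Let $T_2$ advance only the $\phi$-block. Both operators are unitary and commute with $\Delta$ and its adjoint $\Delta^*$.

\begin{lemma}\label{stair}
There are numbers $Z_t$ with $0\le Z_t\le\frac12\|\Delta\theta_t\|^2$ such that
\begin{equation}\label{point}
\ip{\Delta g_t}{\Delta\theta_{t+1}}+\ip{\Delta h_t}{\Delta\phi_t}+\tfrac12\|\Delta^2\theta_t\|^2+Z_{t+1}-Z_t\ge0 .
\end{equation}
Moreover, for $j=1,2$,
\begin{equation}\label{global}
\ip{\Delta f}{T_j\Delta w}+\tfrac12\|\Delta^2w\|^2\ge0 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof} Put $e_t=\nabla_\theta V(\theta_{t+1},\phi_t)-g_t$ and $Z_t=\ip{e_t}{\Delta\theta_t}-\frac12\|e_t\|^2$. By \eqref{smooth} we have $\ip{e_t}{\Delta\theta_t}\ge\|e_t\|^2$, so $Z_t\ge0$. The upper bound on $Z_t$ is Young's inequality. Next, \eqref{smooth}, convexity and concavity give
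\begin{align*}
V(\theta_{t+1},\phi_{t+1})-V(\theta_{t+2},\phi_{t+1})&\ge-\ip{g_{t+1}+e_{t+1}}{\Delta\theta_{t+1}}+\tfrac12\|e_{t+1}\|^2,\\
V(\theta_{t+2},\phi_t)-V(\theta_{t+1},\phi_t)&\ge\ip{g_t+e_t}{\Delta\theta_{t+1}},\\
V(\theta_{t+2},\phi_{t+1})-V(\theta_{t+2},\phi_t)&\ge-\ip{h_{t+1}}{\Delta\phi_t},\\
V(\theta_{t+1},\phi_t)-V(\theta_{t+1},\phi_{t+1})&\ge\ip{h_t}{\Delta\phi_t}.
\end{align*}
The left sides add up to zero. Therefore
\[
\ip{\Delta g_t}{\Delta\theta_{t+1}}+\ip{\Delta h_t}{\Delta\phi_t}+Z_{t+1}\ge\ip{e_t}{\Delta\theta_{t+1}} .
\]
The right side equals $Z_t+\frac12\|e_t\|^2+\ip{e_t}{\Delta^2\theta_t}$, which is at least $Z_t-\frac12\|\Delta^2\theta_t\|^2$. This proves \eqref{point}.

Summing over $\mathbb Z$ gives \eqref{global} for $j=1$. For $j=2$, apply the case $j=1$ to the game $(\phi,\theta)\mapsto-V(\theta,\phi)$ and the sequence $(\phi_t,\theta_{t+1})$. Its gradient sequence is $(h_t,g_{t+1})$. \qed

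\begin{lemma}\label{filter}
Let $S=\Delta^*\Delta$ and $K=I+4cNS^2$. For $j=1,2$,
\begin{equation}\label{iqc}
\ip{\Delta f}{K^{-1}T_j\Delta w}+N\ip{\Delta^2w}{K^{-1}\Delta^2w}-c\ip{\Delta^2f}{K^{-1}\Delta^2f}\ge0 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof} Put $X=\Delta^*T_j\Delta w$ and $Y=\Delta^*\Delta f$. For $\delta\in\ell^2$, let $w'=w+T_j^{-1}\delta$ and $v=\mathcal G(w')-f$. Since $\Delta$ commutes with $\Delta^*$, we have $\|\Delta^2w'\|=\|X+S\delta\|$. So \eqref{global} for $w'$ reads
\[
0\le\ip{\Delta f}{T_j\Delta w}+\ip Y\delta+\ip v{X+S\delta}+\tfrac12\|X+S\delta\|^2 .
\]
By \eqref{lip}, $\ip v{X+S\delta}\le\frac1{4c}\|\delta\|^2+2c\|X+S\delta\|^2$. Hence
\[
0\le\ip{\Delta f}{T_j\Delta w}+N\|X\|^2+\ip{Y+2NSX}{\delta}+\tfrac1{4c}\ip\delta{K\delta}.
\]
Choose $\delta=-2cK^{-1}(Y+2NSX)$. The last two terms then add up to
\[
-c\ip Y{K^{-1}Y}-\ip{\Delta f}{4cNS^2K^{-1}T_j\Delta w}-N\ip X{4cNS^2K^{-1}X}.
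\]
The identity $I-4cNS^2K^{-1}=K^{-1}$ now gives \eqref{iqc}. \qed

\medskip
Now let $w_t$ and $f_t$ be generated by Grad-ACA, and put $\epsilon=\|f_0\|+\|f_{-1}\|$.

\emph{Step 1: the gradient increments.} We claim that
\begin{equation}\label{incr}
\sum_{t\ge-1}\|f_{t+1}-f_t\|^2\le C\epsilon^2 .
\end{equation}
Extend the trajectory by $w_t=w_0$ for $t<0$. Let $x_t=f_t$ for $t\ge0$ and $x_t=0$ for $t<0$. By \eqref{sum}, both $x$ and $\Delta w$ lie in $\ell^2$. The sequence $\mathcal G(w)$ equals $x_t$ for $t\ge0$. For $t<0$ it equals the constant $\xi=(\nabla_\theta V(w_0),-\nabla_\phi V(w_0))$, and $\|\xi\|\le C\epsilon$ by \eqref{grad}.

Let $\lambda=e^{\mathrm i\omega}$, $s=|\lambda-1|^2\in[0,4]$ and $\hat x(\omega)=\sum_tx_t\lambda^{-t}$. In block $i$, the Fourier transforms of $\Delta\mathcal G(w)$ and $\Delta w$ are, respectively,
\begin{equation}\label{fourier}
(\lambda-1)\hat x^i-\lambda\xi^i\qquad\text{and}\qquad-(\alpha_i+\beta_i-\beta_i\bar\lambda)\hat x^i+\beta_if^i_{-1}.
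\end{equation}
Average \eqref{iqc}, for the pair $(w,\mathcal G(w))$, over $j$ with weights $p_1,p_2$. In block $i$ the operator $p_1T_1+p_2T_2$ has symbol $1+p_i(\lambda-1)$. The operator $K$ has symbol $1+4cNs^2$. Insert \eqref{fourier} and use Parseval's identity. The coefficient of $|\hat x^i|^2$ in the integrand is
\[
\frac{s}{1+4cNs^2}\Big[\frac{\alpha_i}2-\beta_i\Big(1-\frac s2\Big)-p_i\Big(\alpha_i+\frac{\beta_is}2\Big)+N\big(\alpha_i^2+\beta_i(\alpha_i+\beta_i)s\big)-cs\Big].
\]
The bracket is affine in $s$. It equals $-a_i$ at $s=0$ and $-b_i$ at $s=4$. So the terms quadratic in $\hat x$ contribute at most $-2\eta\|\Delta x\|^2/(1+64cN)$.

The terms without $\hat x$ contribute $O(\epsilon^2)$. The terms linear in $\hat x$ have the form
\[
\operatorname{Re}\frac1{2\pi}\int_{-\pi}^{\pi}\ip{v(\omega)}{\hat x(\omega)}\,d\omega ,
\]
where $v$ is a linear combination of the blocks of $\xi$ and $f_{-1}$ with fixed smooth periodic coefficients. Thus $\|v(0)\|\le C\epsilon$ and $\|v(\omega)-v(0)\|\le C\epsilon\sqrt s$. The mean of $\hat x$ is $x_0=f_0$, so $v(0)$ contributes $O(\epsilon^2)$. By the Cauchy--Schwarz inequality, $v-v(0)$ contributes at most $C\epsilon\|\Delta x\|$.

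Altogether $\|\Delta x\|^2\le C\epsilon\|\Delta x\|+C\epsilon^2$. Hence $\|\Delta x\|\le C\epsilon$, which proves \eqref{incr}.

\emph{Step 2: the gradients.} Put $y_t=\|f_{t+1}-f_t\|^2+\|f_t-f_{t-1}\|^2$. For $t\ge0$, \eqref{iter} gives $\|\Delta^2\theta_t\|^2=O(y_t)$ and
\begin{align*}
\ip{\Delta g_t}{\Delta\theta_{t+1}}&=-\tfrac{\alpha_1}2(\|g_{t+1}\|^2-\|g_t\|^2)+O(y_t),\\
\ip{\Delta h_t}{\Delta\phi_t}&=-\tfrac{\alpha_2}2(\|h_{t+1}\|^2-\|h_t\|^2)+O(y_t).
\end{align*}
Sum \eqref{point} over $0\le t<n$ and use \eqref{incr}. We obtain
\[
\alpha_1\|g_n\|^2+\alpha_2\|h_n\|^2\le C\epsilon^2+\|\Delta\theta_n\|^2\le C\epsilon^2+(\alpha_1\|g_n\|+C\epsilon)^2 .
\]
Since $\alpha_1<1$, it follows that $\|f_n\|\le C\epsilon$ for all $n\ge0$.

The initial state was arbitrary, so the argument may be started at any time. Therefore
\[
\|f_n\|^2+\|f_{n-1}\|^2\le C(\|f_t\|^2+\|f_{t-1}\|^2)\qquad(0\le t\le n).
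\]
Summing over $t$ and using \eqref{sum} and \eqref{grad} gives $(n+1)\|\nabla V(w_n)\|^2\le CD^2$. \qed

\subsection{Proof of Proposition \ref{choices}}
(i) Take $p_1=p_2=\frac12$ and write $\gamma=\alpha+2\beta$. By \eqref{simple} we can choose $N$ with $1/(2-\gamma^2)<N<\beta/\alpha^2$. Then $c=(2N-1)/4>0$, $a_i=\beta-N\alpha^2>0$ and $b_i=N(2-\gamma^2)-1>0$. Also $2>4\alpha\beta+\alpha^2/\beta\ge4\alpha^{3/2}$, so $\alpha<1$.

(ii) Take $p_1=1$, $p_2=0$ and $c=\frac12$, so that $N=\frac32$. Then
\[
a_1=a_2=\tfrac12\alpha(1-3\alpha),\qquad b_1=2+a_1,\qquad b_2=2-\tfrac32\alpha-\tfrac{27}2\alpha^2 .
\]
All four numbers are positive for $0<\alpha<\frac13$.

(iii) Choose $p_1,p_2\ge0$ with sum one such that $k_i+p_i>\frac12$ for both $i$, and take $c=1$. As $\alpha_i\to0$, we have $a_i/\alpha_i\to k_i+p_i-\frac12>0$ and $b_i\to4$. \qed

\subsection{Proof of Proposition \ref{sharp}}
(a) If $\beta=0$, take $V=\theta\phi$. The cubic in \eqref{char} is $\lambda(\lambda^2-(2-\alpha^2)\lambda+1)$. It has a root $\lambda\ne1$ with $|\lambda|\ge1$, which gives a nonconvergent orbit.

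If $\gamma=\alpha+2\beta\ge\sqrt2$, take
\[
V(\theta,\phi)=\frac{\theta^2+2\theta\phi-\phi^2}{2\gamma}.
\]
Its Hessian has norm $\sqrt2/\gamma\le1$, so $V\in\mathcal F_1$. For $\theta_t=\phi_t=(-1)^t$, $t\ge-1$, we have $g_t=h_t=2(-1)^t/\gamma$. These sequences satisfy \eqref{iter}.

(b) Take $V=\sigma\theta\phi$ with $\sigma$ small. At $\sigma=0$ the cubic in \eqref{char} has a simple root at the origin, so for small $\sigma$ one root is $O(\sigma^2)$. The three roots add up to $2+O(\sigma^2)$. Hence some root satisfies $|\lambda|\ge1-C\sigma^2$.

Let $(\lambda^nv)_{n\ge-1}$, with $\|v\|=1$, be a corresponding complex orbit. Its real and imaginary parts are orbits with $D\le C$. One of them satisfies $\|w_t\|\ge|\lambda|^t/\sqrt2$. Since $\|\nabla V(w_t)\|=\sigma\|w_t\|$, the choice $\sigma=t^{-1/2}$ proves the claim. \qed

\section{Proofs in Section 4}
Again let $L=1$. The values $\zeta=\sigma^2$ lie in $[\chi,1]$, and both endpoints occur. Call a polynomial \emph{stable} if its roots lie in the open unit disk. Let $r\in(0,1)$ be the claimed optimal rate and $R=1/r$. Substitute $\lambda=rz$ in \eqref{char} and make the result monic. This gives
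\[
\Pi_\zeta(z)=z^j(z-R)^2+\zeta q(z)=(1-\zeta)\Pi_0(z)+\zeta\Pi_1(z),\qquad q(z)=R^{j+2}Q(rz),
\]
where $j=2$ for Grad-SCA and $j=1$ for Grad-ACA. For each method we prove two statements.
\begin{enumerate}
\item[(L)] There is no real $q$ of degree at most two for which both $\Pi_\chi$ and $\Pi_1$ are stable.
\item[(U)] There is a real $q$ of degree at most two, with a real root, for which $\Pi_\zeta$ is stable whenever $\chi<\zeta<1$.
\end{enumerate}
By (L), no parameters give a rate below $r$. By (U) and continuity, there is a $Q$ for which all roots in \eqref{char} satisfy $|\lambda|\le r$ for every $\zeta\in[\chi,1]$. Evaluating \eqref{char} at $\lambda=1$ then shows that $Q(1)>0$. Since $Q$ has a real root, it is a product of real affine functions $\ell_1,\ell_2$. We scale them so that $\ell_1(1)=\ell_2(1)>0$. The parameters $\alpha_i=\ell_i(1)$ and $\beta_i=-\ell_i(0)$ attain the rate $r$.

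\subsection{Proof of Theorem \ref{opt-sca}}
Here $\varepsilon:=R-1=\max_{[0,1]}\psi$. By the Schur test, as stated in \cite[Corollary 2.1]{zy}, a real quartic $\Pi=z^4+az^3+bz^2+cz+d$ is stable if and only if
\[
|c-ad|<1-d^2,\qquad \Pi(\pm1)>0,\qquad b<1+d+\frac{(c-ad)(a-c)}{(1-d)^2}.
\]
In our case $a=-2R$. With $n=(ad-c)/(1-d)$, the test becomes
\begin{equation}\label{schur}
|d|<1,\qquad |n|<1+d,\qquad \Pi(-1)>0,\qquad 0<\Pi(1)<(n-2\varepsilon)(1+d-n).
\end{equation}
Write $q(z)=q_2z^2+q_1z+x$ and $\nu=-2Rx-q_1$. The three numbers $x$, $\nu$ and $\Pi_1(1)$ can be prescribed freely, and they determine $q$. For $\Pi_\zeta$ we have
\[
d=\zeta x,\qquad n=n_\zeta=\frac{\zeta\nu}{1-\zeta x},\qquad \Pi_\zeta(1)=(1-\zeta)\varepsilon^2+\zeta\Pi_1(1).
\]
For $|x|<1$, define $\psi(x)$ by the formula in the theorem and put $\bar n(x)=\chi(1-x^2)/(1-\chi x)$. Direct calculation shows that $0<\psi(x)\le\psi(|x|)\le\varepsilon$ and
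\begin{equation}\label{psi}
\bar n(x)=2\psi(x)+\frac{1-\chi x}{1+\chi x^2}\,\psi(x)^2=\Big(1+\sqrt{\frac{1+\chi}{1+\chi x^2}}\Big)\psi(x).
\end{equation}

\emph{Proof of (L).} Suppose that $\Pi_1$ and $\Pi_\chi$ are stable. The test for $\Pi_1$ gives $|x|<1$, $\nu<1-x^2$ and $\Pi_1(1)>0$. Hence
\[
u:=1+\chi x-n_\chi>\bar u:=1+\chi x-\bar n(x)=\frac{(1-\chi)(1+\chi x^2)}{1-\chi x}>0 .
\]
Put $k=\sqrt{1-\chi}$. The test for $\Pi_\chi$ gives $k^2\varepsilon^2<(n_\chi-2\varepsilon)u$. Therefore
\begin{equation}\label{key}
\bar n(x)+\bar u=n_\chi+u>2\varepsilon+u+k^2\varepsilon^2/u .
\end{equation}

Suppose first that $\bar u\ge k\varepsilon$. The right side of \eqref{key} increases with $u$ on $[\bar u,\infty)$, so
\[
\bar n(x)>2\varepsilon+\frac{k^2\varepsilon^2}{\bar u}=2\varepsilon+\frac{1-\chi x}{1+\chi x^2}\,\varepsilon^2 .
\]
This contradicts \eqref{psi}, because $\psi(x)\le\varepsilon$.

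Suppose next that $\bar u<k\varepsilon$. Since $u+k^2\varepsilon^2/u\ge2k\varepsilon$, \eqref{key} gives $\bar n(x)>(2+k)\varepsilon$. Define $x_0\in(0,1)$ by $\chi=2x_0/(1+x_0^2)$. The inequality $\bar n(x)\le2x_0$ is equivalent to $(x-x_0)^2\ge0$, so $\bar n(x)\le\bar n(x_0)$. Moreover,
\[
\frac{1+\chi}{1+\chi x_0^2}=1+\frac{\chi(1-x_0^2)}{1+\chi x_0^2}\le1+\frac{1-x_0^2}{1+x_0^2}=1+\sqrt{1-\chi^2}\le(1+k)^2 .
\]
By \eqref{psi}, $\bar n(x_0)\le(2+k)\psi(x_0)\le(2+k)\varepsilon$. This is again a contradiction.

\emph{Proof of (U).} Let $x$ maximize $\psi$ on $[0,1]$. Then $x<1$, because $\psi(1)=0$. Choose $\nu=1-x^2$ and $\Pi_1(1)=0$. Since $q(0)=x\ge0$ and $q(1)=-\varepsilon^2<0$, the polynomial $q$ has a real root. For $\chi<\zeta<1$ we have $0\le d<1$, $n_\zeta>0$ and
\[
1+d-n_\zeta=\frac{(1-\zeta)(1+\zeta x^2)}{1-\zeta x}>0 .
\]
Also $\Pi_\zeta(1)=(1-\zeta)\varepsilon^2>0$, and $\Pi_\zeta(-1)=\Pi_\zeta(1)+4R-2\zeta q_1>0$ because $q_1<0$. The remaining inequality in \eqref{schur} is
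\[
\frac{\zeta(1-x^2)}{1-\zeta x}>2\varepsilon+\frac{1-\zeta x}{1+\zeta x^2}\,\varepsilon^2 .
\]
By \eqref{psi} the two sides are equal at $\zeta=\chi$. The left side is strictly increasing in $\zeta$ and the right side is nonincreasing. So the inequality holds. \qed

\subsection{Proof of Theorem \ref{opt-aca}}
Write a real cubic with positive leading coefficient as $\sum_{i=0}^3y_i(z+1)^{3-i}(z-1)^i$. Its leading coefficient is $\sum_iy_i$. The map $z\mapsto(z-1)/(z+1)$ sends the unit disk onto the left half-plane. By the Routh--Hurwitz criterion, the cubic is stable if and only if
\begin{equation}\label{rh}
y_0,y_1,y_2,y_3>0\qquad\text{and}\qquad y_1y_2>y_0y_3 .
\end{equation}
Put $\delta=(1-r)/(1+r)$. Then
\[
z=\frac{(z+1)+(z-1)}2,\qquad z-R=\frac{(z-1)-\delta(z+1)}{1-\delta}.
\]
Let $k=(k_0,\dots,k_3)$ be the coordinates of $\Pi_1$. Choosing $q$ amounts to choosing $k$ with $\sum_ik_i=1$. For $\zeta<1$, the cubic $\frac{2(1-\delta)^2}{1-\zeta}\Pi_\zeta$ has coordinates
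\begin{equation}\label{coords}
y(\zeta)=(\delta^2,\ \delta^2-2\delta,\ 1-2\delta,\ 1)+\frac{2(1-\delta)^2\zeta}{1-\zeta}\,k .
\end{equation}
Let $v=\max\{\delta,1-2\delta\}$. We claim that
\begin{equation}\label{total}
\sum_iy_i(\chi)=\frac{2(1-\delta)^2}{1-\chi}=\delta^2+\frac{\delta^2}v+v+1 .
\end{equation}
If $\chi\ge\frac12$, then $r\le\frac12$, $v=\delta$ and $1-\chi=2r^2$. The last two expressions both equal $(1+\delta)^2$. If $\chi\le\frac12$, then $\delta=\chi/(1+\chi)$ and $v=1-2\delta$. They both equal $2(1-\delta)^3/(1-2\delta)$.

\emph{Proof of (L).} Suppose that $\Pi_1$ and $\Pi_\chi$ are stable. Then all $k_i$ are positive. By \eqref{coords} and \eqref{rh}, the vector $y=y(\chi)$ satisfies
\[
y_0>\delta^2,\qquad y_3>1,\qquad y_2>\max\{0,1-2\delta\},\qquad y_1>\delta^2/y_2 .
\]
For such $y_2$ we have $y_2+\delta^2/y_2\ge v+\delta^2/v$. So $\sum_iy_i$ exceeds the right side of \eqref{total}, a contradiction.

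\emph{Proof of (U).} By \eqref{total} we may choose $k$ so that $y(\chi)=(\delta^2,\delta^2/v,v,1)$. Then $k_0=k_3=0$, $k_1>0$ and $k_2\ge0$. As $\zeta$ increases, $y_0$ and $y_3$ stay fixed, $y_1$ increases strictly, and $y_2$ does not decrease. Hence \eqref{rh} holds for $\chi<\zeta<1$. Since $\Pi_1(\pm1)=0$, we have $q(1)=-(R-1)^2<0$ and $q(-1)=(R+1)^2>0$. So $q$ has a real root.

Finally, if $\chi\le\frac12$, then $k=(0,1,0,0)$, that is, $\Pi_1=(z+1)^2(z-1)$. Thus
\[
Q(\lambda)=(\lambda+r)^2(\lambda-r)-\lambda(\lambda-1)^2=(2+r)\lambda^2-(1+r^2)\lambda-r^3 .
\]
In particular $Q(1)=(1+r)^2(1-r)=\alpha^2$. The factors $\ell_i(\lambda)=\alpha(\lambda-\lambda_i)/(1-\lambda_i)$ give the stated parameters. \qed

\end{document}
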